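# The $k$-Bounded Acceleration Shortest Path problem with piecewise constant bounds: an exact algorithm with exponent $\lceil k/2\rceil+1$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bounded Acceleration Shortest Path problem (BASP) asks for a fastest route in a graph with $n$ nodes and $m$ arcs, under position-dependent bounds on speed and acceleration. Ardizzoni, Consolini, Laurini and Locatelli solved its subclass $k$-BASP with $O(n^{k-1}m+n^k\log n)$ operations. For fixed $k\ge2$, and bounds that are piecewise constant with a fixed number of pieces per arc, we find an optimal path with an expected number $O(n^{\lceil k/2\rceil-1}m\log^8 n)$ of real operations, square roots included. The result extends to other bounds under an explicit regularity condition. For $k\ge4$, a deterministic variant loses at most a factor $n$. We also reduce $(k+2)$-SUM to $k$-BASP. Hence, for even $k\ge 4$, the exponent $k/2+1$ is optimal unless the meet-in-the-middle exponent of $(k+2)$-SUM can be lowered.

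## 1 Introduction

This paper aims to determine how the cost of solving BASP depends on the number of arcs that a vehicle needs to reach its speed limit. Ardizzoni, Consolini, Laurini and Locatelli [1] introduced BASP and proved it NP-hard. They also isolated the subclass $k$-BASP, in which a vehicle that crosses any $k-1$ consecutive arcs as fast as possible, from rest to rest, meets a speed limit. Their main algorithmic result is that, for fixed $k$, this subclass can be solved with
$$O(n^{k-1}m+n^k\log n)\tag{1}$$
operations, by a shortest path computation whose states record the last $k$ visited nodes.

An example shows why less work should suffice. A vehicle leaves a slow curve at the speed limit, crosses a few short arcs, and enters another curve at the speed limit. Cut this motion at a node near its middle. The two halves interact only through that node and the speed there. It is therefore enough to list the halves, each with about $k/2$ arcs.

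Two difficulties arise. First, the place where the vehicle meets a speed limit depends on the route. We show that at most $k+1$ precomputed positions per arc always suffice. Second, a route may contain arbitrarily many such motions and the graph may have cycles. The halves must then be matched while Dijkstra's algorithm runs, without examining all pairs. We do this in time nearly linear in the number of halves.

**Statement of contribution.** Let $k$ be fixed, and let the bounds be piecewise constant with a fixed number of pieces per arc.

- Proposition 5.6, the main result, solves $k$-BASP exactly with $O(n^{\lceil k/2\rceil-1}m\log^8n)$ expected real operations. This improves (1) for every $k\ge2$. For $k\geq 4$ it also gives the deterministic bound $O(n^{\lceil k/2\rceil}m\log^5n)$. Both bounds hold more generally for the regular families of Definition 5.3.
- For rational data, the randomized algorithm reaches additive error $2^{-b}$ on a word RAM, with an overhead polynomial in $b$, $\log n$ and the bit length of the numbers.
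- Proposition 4.1 reduces $(k+2)$-SUM to this finite-precision problem for $k\ge3$. Proposition 4.2 shows that BASP is W[1]-hard with parameter $k$.

On dense graphs, the exponents of $n$ compare as follows.

| | $k=3$ | $k=4$ | $k=5$ | $k=6$ | general |
|---|---|---|---|---|---|
| Bound (1) | 4 | 5 | 6 | 7 | $k+1$ |
| Proposition 5.6 i) | 3 | 3 | 4 | 4 | $\lceil k/2\rceil+1$ |
| Conditional lower bound (Remark 4.3) | 2.5 | 3 | 3.5 | 4 | $k/2+1$ |

### 1.1 Problem motivation

BASP models automated guided vehicles that follow fixed tracks in a warehouse. The parameter $k$ grows when the tracks are short compared with the acceleration and braking distances. Heavy loads and finely divided layouts thus raise the exponent in (1), which makes the dependence on $k$ a central question for exact methods.

### 1.2 Related works

The closest work is [1], which was developed in the journal papers [2, 3]. Paper [3] gives a pseudo-polynomial algorithm under further hypotheses, and an approximation algorithm polynomial in the data and in $1/\epsilon$. We know of no published improvement of (1).

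Meeting in the middle goes back to Horowitz and Sahni [5]. Abboud and Lewi [6] split at a middle node to find a $k$-arc path of prescribed weight. Building on Pătraşcu [7], they also reduced $(k+2)$-SUM to that problem. Our lower bound combines a version of their reduction with a new encoding of squared path weights as travel times.

Fakcharoenphol and Rao [9] ran Dijkstra's algorithm on implicit bipartite graphs with Monge costs; see [8] for the static problem. That method needs the difference of two rows of the cost matrix to be monotone, which is not guaranteed here. We use lower envelopes instead, together with the logarithmic method of Bentley and Saxe [12], the random sampling of Clarkson and Shor [10], and nested samples with conflict lists as in Chan [11].

## 2 Notation

The directed graph $\mathbb G=(\mathbb V,\mathbb E)$ has $n$ nodes and $m$ arcs, with no loops, parallel arcs or isolated nodes. A path may repeat nodes, and may consist of a single node. We write $N_h$ for the number of paths with at most $h$ arcs. For fixed $h\ge1$, $N_h=O(n^{h-1}m)$. An *interval* of a finite set of reals is a set of consecutive elements.

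An *operation* is an arithmetic operation, a square root, a comparison, a memory access, or the choice of a random index. Hidden constants may depend on $k$ and on the family of instances. Logarithms in complexity bounds are taken to be at least $1$.

We use the following consequence of Szemerédi's bound on Davenport–Schinzel sequences [13].

**(DS)** For fixed $r$, a sequence over $M$ symbols with no two adjacent terms equal and no alternating subsequence $abab\cdots$ of length $r$ has length $O(M\log M)$.

## 3 Problem formulation

### 3.1 Speed planning along an assigned path

As in [1], we work with the squared speed, which from now on we simply call *speed*. Each arc $e$ has a length $\ell(e)>0$ and bounded measurable functions $\mu_e^-,\mu_e^+\ge0$ and $\alpha_e^-\le0\le\alpha_e^+$ on $[0,\ell(e)]$.

A profile $w$ on a path $p=e_1\cdots e_r$ is *feasible* if it is Lipschitz in the arc length, satisfies $\mu^-\le w\le\mu^+$ on each closed arc, and satisfies $\alpha^-\le w'\le\alpha^+$ almost everywhere. Its travel time is $\int w^{-1/2}$. Let $T(p)$ be the least travel time, with $T(p)=+\infty$ if no profile is feasible. Boundary speeds can be imposed through the values of $\mu^\pm$ at single points.

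The *points* of $p$ are the pairs $(i,\lambda)$ with $\lambda\in[0,\ell(e_i)]$, in lexicographic order. Those with $\lambda\in\{0,\ell(e_i)\}$ are *arc ends*. An inner node thus gives two arc ends with the same abscissa. For points $y,z$, set
$$c(y,z)=\int_y^z\alpha^+\quad\text{if }y\le z,\qquad c(y,z)=\int_z^y|\alpha^-|\quad\text{if }y\ge z.$$
Then $c(y,z)\le c(y,u)+c(u,z)$, with equality when $u$ lies between $y$ and $z$. The acceleration bounds are equivalent to
$$w(z)\le w(y)+c(y,z)\quad\text{for all }y,z.\tag{2}$$
Define
$$w_p(z)=\inf_y\{\mu^+(y)+c(y,z)\}.$$
When $p$ is a single arc $e$, we call this function the *reduced limit* $\mu_e$. On a longer path, $\mu(z)$ denotes the reduced limit of the arc containing $z$, evaluated at $z$.

The next statement is a form of the known forward–backward solution [4].

**Proposition 3.1.** *The function $w_p$ satisfies (2). If $p$ has a feasible profile, then $w_p$ is feasible and optimal. Moreover,*
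$$w_p(z)=\min\Big\{\mu(z),\ \min_{y\text{ arc end}}\big(\mu(y)+c(y,z)\big)\Big\}.\tag{3}$$

*Proof.* The triangle inequality gives (2), and clearly $w_p\le\mu\le\mu^+$. By (2), every feasible profile is at most $w_p$. This proves the second claim, and (2) with $w_p\le\mu$ gives "$\le$" in (3).

Conversely, if $y$ is on the arc of $z$, then $\mu^+(y)+c(y,z)\ge\mu(z)$. Otherwise, let $y'$ be the end of the arc of $y$ that faces $z$. Then $\mu^+(y)+c(y,z)\ge\mu(y')+c(y',z)$. ∎

### 3.2 BASP and its subclass $k$-BASP

**Problem 3.2 (BASP).** Given $s\in\mathbb V$ and $F\subseteq\mathbb V\setminus\{s\}$, find a path $p$ from $s$ to $F$ that minimizes $T(p)$, or report that none has finite time.

For a path $p$ and a point $z$, let $A_p(z)$ be the integral of $\alpha^+$ from the start of $p$ to $z$. Let $D_p(z)$ be the integral of $|\alpha^-|$ from $z$ to the end of $p$. Since each $\mu_e$ satisfies (2), it is continuous, and
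$$\text{on each arc, $\mu-A_p$ is nonincreasing and $\mu-D_p$ is nondecreasing.}\tag{4}$$
Let $\ell^+(p)$ be the infimum of the abscissas where $A_p\ge\mu^+$. Let $\ell^-(p)$ be the supremum of those where $D_p\ge\mu^+$. Here $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

**Definition 3.3.** An instance belongs to $k$-BASP, $k\ge2$, if $\ell^+(p)\le\ell^-(p)$ for every path $p$ with at least $k-1$ arcs.

In [1], $\ell^\pm$ are defined through equalities. Our inequalities accommodate jumps of $\mu^+$ and can only enlarge the class. The displayed definition in [1] refers to paths leaving $s$, but the example and the proofs there apply the condition to their suffixes too. After nodes unreachable from $s$ are deleted, these are all paths.

**Proposition 3.4.** *In a $k$-BASP instance, every path $q$ with $k-1$ arcs has a point $z$ with $\mu(z)\le\min\{A_q(z),D_q(z)\}$.*

*Proof.* By continuity on each arc and $\mu\le\mu^+$, some point $z^+$ of abscissa $\ell^+(q)$ satisfies $\mu\le A_q$. Likewise, some point $z^-$ of abscissa $\ell^-(q)$ satisfies $\mu\le D_q$. Since $\ell^+(q)\le\ell^-(q)$, we have $A_q(z^+)\le A_q(z^-)$ and $D_q(z^-)\le D_q(z^+)$. Whichever of the two points has the smaller $\mu$ satisfies both inequalities. ∎

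## 4 Complexity

In $r$-SUM we are given $r$ lists of $n$ integers of absolute value $n^{O(1)}$. We must decide whether one integer can be chosen from each list so that the sum is zero. Meeting in the middle solves this with exponent $\lceil r/2\rceil$.

**Proposition 4.1.** *Fix $k\ge3$ and $\beta\ge2$. Consider acyclic $k$-BASP instances whose bounds are constant on each arc and whose data are rationals with $O(\log n)$ bits. Suppose that a word RAM algorithm, possibly randomized, finds a path within additive error $1/2$ of the optimum in time $O(n^\beta)$. Then $(k+2)$-SUM has a Monte Carlo algorithm with running time $O((n\log n)^\beta)$.*

**Proposition 4.2.** *Deciding whether the optimum of a $k$-BASP instance is at most a given rational is W[1]-hard with parameter $k$. This holds for acyclic graphs with rational bounds that are constant on each arc.*

Both proofs are in Appendix A.5.

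**Remark 4.3.** Call *even-SUM hypothesis* the statement that, for every even $r\ge4$ and every $\epsilon>0$, $r$-SUM has no randomized $O(n^{r/2-\epsilon})$ algorithm. Under it, the problem in Proposition 4.1 has no algorithm with exponent below $k/2+1$. For even $k$, take $r=k+2$. For odd $k$, take $r=2k+4$ and add the lists in pairs, which gives a $(k+2)$-SUM instance with lists of size $n^2$.

Following the subquadratic 3SUM algorithm in [16], the exponent $\lceil r/2\rceil$ has been beaten for all odd $r\geq 3$ [17]. We know of no such result for even $r$. We therefore claim conditional optimality only for even $k$.

## 5 The $k$-BASP problem

### 5.1 Anchors

A path $q$ is *free* if $\mu>A_q$ at all its points. By (4), it suffices to check the last point of each arc. Let $U_j(v)$ be the least value of $\int_q\alpha^+$ over free paths $q$ with $j$ arcs that end at $v$. It is $+\infty$ if there is no such path.

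Replacing a prefix by a free one with a smaller integral preserves freeness. Hence $U_0=0$ and
$$U_{j+1}(v')=\min\big\{U_j(v)+A_e(\ell(e))\ :\ e=(v,v'),\ \ U_j(v)+A_e(\ell(e))<\mu_e(\ell(e))\big\}.$$
All values with $j\le k-2$ are obtained in $O(km)$ steps.

The *anchors* of an arc $e=(v,v')$ are its two ends and the positions
$$\lambda_{e,j}=\min\{\lambda\in[0,\ell(e)]:\mu_e(\lambda)\le U_j(v)+A_e(\lambda)\},\qquad 0\le j\le k-2,$$
whenever $U_j(v)$ is finite and the set is nonempty. Each arc has at most $k+1$ anchors. The following property holds for arbitrary bounds.

**Proposition 5.1.** *Let $p$ be a path in a $k$-BASP instance. Among any $k-1$ consecutive arcs of $p$, one has an anchor $z$ with $w_p(z)=\mu(z)$.*

*Proof.* See Appendix A.1. ∎

### 5.2 Legs

Fix $h_1,h_2\in\{1,\dots,k\}$ with $h_1+h_2\ge k$. The *terminals* are the anchors and two symbols $\mathsf S,\mathsf F$.

- An *incoming leg* at a node $v$ is a path with at most $h_1$ arcs that ends at $v$, together with a terminal. The terminal is an anchor of the first arc, or it is $\mathsf S$, in which case the path must start at $s$.
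- An *outgoing leg* at $v$ is a path with at most $h_2$ arcs that starts at $v$, together with a terminal. The terminal is an anchor of the last arc, or it is $\mathsf F$, in which case the path must end in $F$.

Legs with terminal $\mathsf S$ or $\mathsf F$ may have no arcs. The *track* of a leg is the part of its path between the terminal and $v$.

For a leg $\pi$ and $x\ge0$, let $g_\pi(x)$ be the least time of a feasible profile on its track that equals $x$ at $v$. If the terminal is an anchor $a$, we also require the value $\mu(a)$ at $a$. For a leg without arcs, $g_\pi=0$.

Every such profile is bounded by the pointwise minimum of $\inf_y\{\mu^+(y)+c(y,\cdot)\}$, with $y$ on the track, of $x+c(v,\cdot)$ and, if there is an anchor, of $\mu(a)+c(a,\cdot)$. We call this minimum the *candidate profile*. An admissible profile exists exactly when the candidate takes the prescribed values and is at least $\mu^-$. In that case the candidate is optimal.

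**Proposition 5.2.** *The set where $g_\pi$ is finite is an interval, and $g_\pi$ is nonincreasing on it.*

*Proof.* Convex combinations of feasible profiles are feasible, and travel time is convex. This gives the first claim. The pointwise maximum of admissible profiles for $x<x'$ is admissible for $x'$ and is no slower than either. This gives the second. ∎

Bound (1) counts the evaluation of a travel time over $O(k)$ arcs as one step. Our algorithm also compares travel-time functions.

**Definition 5.3.** A family of $k$-BASP instances is *regular* if there is a constant $\sigma$ such that the following hold for all legs $\pi,\rho$ and reals $\kappa$.

1. The values $A_e(\lambda)$, $D_e(\lambda)$, $\mu_e(\lambda)$ and $g_\pi(x)$ can be computed with $O(1)$ operations. So can the least $\lambda$, if any, with $\mu_e(\lambda)\le\kappa+A_e(\lambda)$.
2. The set where $g_\pi$ and $g_\rho$ are both finite splits into at most $\sigma$ intervals, on each of which $g_\pi-g_\rho-\kappa$ has constant sign in $\{-1,0,1\}$.
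3. For a given interval, $O(1)$ operations decide whether $g_\pi$ is finite somewhere in it, and whether the above sign is defined and constant on it.

**Proposition 5.4.** *Fix $k$ and $d$. The $k$-BASP instances in which every arc is divided into at most $d$ intervals with constant bounds form a regular family. Intervals consisting of one point are allowed.*

*Proof.* See Appendix A.2. ∎

### 5.3 The extended graph

For a leg $\pi$ at $v$, let $x_\pi$ be the minimum of $\mu(y)+c(y,v)$, where $y$ ranges over the arc ends on its track and its anchor, if it has one. Put $x_\pi=+\infty$ for a leg without arcs. Let $X_v$ be the set of finite values $x_\pi$ over all legs at $v$.

The nodes of the extended graph $\tilde{\mathbb G}$ are the terminals, the legs, and the *states* $(v,x)$ with $x\in X_v$. Its arcs go

- from the terminal of each incoming leg to that leg, with length $0$;
- from each incoming leg $\pi$ at $v$ to each state $(v,x)$, with length $g_\pi(x)$;
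- from each state $(v,x)$ to each outgoing leg $\rho$ at $v$, with length $g_\rho(x)$;
- from each outgoing leg to its terminal, with length $0$.

Arcs of infinite length are omitted. The graph has $N=O(N_{h_1}+N_{h_2})$ nodes.

**Proposition 5.5.** *The optimum of a $k$-BASP instance equals the distance from $\mathsf S$ to $\mathsf F$ in $\tilde{\mathbb G}$, and a shortest path yields an optimal solution. This remains true if an arc $(v,x)\to\rho$ is kept only when $x=x_\rho$ or $x=x_\pi$ for some incoming leg $\pi$ at $v$.*

*Proof.* Along a path from $\mathsf S$ to $\mathsf F$, the tracks join into a path of $\mathbb G$ from $s$ to $F$. Their optimal profiles agree at the states and at the anchors. They therefore form a feasible profile whose time is the length of the extended path.

Conversely, let $p$ go from $s$ to $F$ with $T(p)<\infty$. On every arc of $p$ that has an anchor where $w_p=\mu$, mark one such anchor. The marks cut $p$ into stretches. By Proposition 5.1, a stretch between two marks involves between $2$ and $k$ arcs, counting the two marked ones. Any other stretch involves between $1$ and $k-1$ arcs. Since $h_1+h_2\ge k$, each stretch splits at a node $v$ into an incoming leg $\pi$ and an outgoing leg $\rho$.

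We claim that $w_p(v)=\min\{x_\pi,x_\rho\}$. The inequality "$\le$" follows from (2) and $w_p\le\mu$. For the converse, use (3). An arc end in the stretch contributes at least $\min\{x_\pi,x_\rho\}$. An arc end $y$ outside it lies beyond one of its marks $a$, so
$$\mu(y)+c(y,v)=\mu(y)+c(y,a)+c(a,v)\ge w_p(a)+c(a,v)=\mu(a)+c(a,v).$$
The last value is again at least $\min\{x_\pi,x_\rho\}$, which proves the claim.

Thus $(v,x)$, with $x=w_p(v)$, is a state, and its arc to $\rho$ is among those kept. The time of $w_p$ on the stretch is at least $g_\pi(x)+g_\rho(x)$. Joining the stretches gives an extended path of length at most $T(p)$. ∎

We can now state the main result.

**Proposition 5.6.** *Fix $k\ge2$ and a regular family of $k$-BASP instances, for example that of Proposition 5.4.*

*i) A randomized algorithm always solves Problem 3.2 exactly, with an expected number of operations*
$$O\big(N_{\lceil k/2\rceil}\log^8n\big)=O\big(n^{\lceil k/2\rceil-1}m\log^8n\big).$$

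*ii) If $k\ge4$, a deterministic algorithm does so with $O(n^{\lceil k/2\rceil}m\log^5n)$ operations.*

*iii) For the family of Proposition 5.4, with rational numbers of at most $B$ bits, a path within additive error $2^{-b}$ of the optimum can be found on a word RAM in expected time $n^{\lceil k/2\rceil-1}m\,(B+b+\log n)^{O(1)}$.*

The graph $\tilde{\mathbb G}$ has too many arcs to be built within these bounds. The next section searches it implicitly.

## 6 Dijkstra's algorithm on the extended graph

Number the nodes of $\tilde{\mathbb G}$. Initially, $\mathsf S$ has label $0$ and all other nodes have label $+\infty$. Each iteration *settles* the unsettled node $u$ with the lexicographically least pair (label, number), and records its label as $t(u)$. The search stops when $\mathsf F$ is settled or no unsettled node has a finite label.

To *relax* an arc $(u,u')$ with settled tail and unsettled head is to lower the label of $u'$ to $t(u)+\mathrm{len}(u,u')$, if this is smaller, and to record $u$ as its parent. The usual correctness proof needs only the following property before every iteration after the first:
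$$\text{the least unsettled label equals }\min\{t(u)+\mathrm{len}(u,u'):u\text{ settled},\ u'\text{ unsettled}\}.\tag{5}$$
It implies that the values $t(u)$ are the distances from $\mathsf S$, and that they appear in nondecreasing order.

The $O(N)$ arcs incident to terminals are relaxed as soon as their tails are settled. We group the other arcs into blocks.

### 6.1 Blocks and lower envelopes

Sort each $X_v$ and build a balanced binary tree on it. By Proposition 5.2, the elements of $X_v$ where $g_\pi$ is finite form an interval. By regularity, binary search finds this interval. Write it as a disjoint union of $O(\log N)$ ranges of tree nodes, and assign $\pi$ to those nodes.

An *incoming block* $(X,\mathcal G)$ consists of the range $X$ of a tree node and the incoming legs assigned to that node. *Outgoing blocks* are defined in the same way. Blocks without legs are discarded. We identify a leg with its function and a state with its speed.

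In a block, all functions are finite and nonincreasing on $X$. The *size* of the block is $M=|X|+|\mathcal G|$, and the sizes add up to $O(N\log N)$.

Let $C\subseteq\mathcal G$, and add an arbitrary constant to each of its functions. Their *envelope* is the partition of $X$ into maximal intervals with the same least function, where ties are broken by number. Two functions exchange order at most $\sigma-1$ times. By (DS), the envelope has $O(|C|\log M)$ intervals.

Two envelopes can be merged with $O(1)$ binary searches per interval of their common refinement. Hence the envelopes at all nodes of a balanced binary tree over $C$ can be built with $O(|C|\log^3M)$ operations.

**Proposition 6.1.** *Let $C\subseteq\mathcal G$, and let $Y\subseteq X$ be a nonempty set of settled states. The values $\min_{y\in Y}\{t(y)+g(y)\}$ for all $g\in C$, with minimizers, can be computed with $O((|C|+|Y|)\log^4M)$ expected operations.*

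*Proof.* Order $Y$ uniformly at random. Suppose that, for each $g$, we know the minimum $\kappa_g$ over the first $j$ elements. For $j=1$ this is immediate.

Build the tree of envelopes of the functions $g-\kappa_g$. For each of the next $j$ elements $y$, or all remaining ones if there are fewer, descend from the root. Enter a node only if its envelope at $y$ is below $-t(y)$. The leaves reached are exactly the functions with $t(y)+g(y)<\kappa_g$. The cost is $O(\log M)$ per element and $O(\log^2M)$ per pair found. These pairs give the minima over the enlarged prefix.

For a given $g$, an element in a given new position is strictly better than the first $j$ with probability at most $1/(j+1)$. The expected number of pairs in a round is therefore at most $|C|$. There are $O(\log M)$ rounds. ∎

### 6.2 Incoming blocks

**Proposition 6.2.** *An incoming block can be maintained deterministically, with $O(M\log^4N)$ operations in total, so that the following holds. Among its arcs from a settled leg $g$ to an unsettled state $x$, if there are any, one that minimizes $t(g)+g(x)$ has been relaxed.*

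*Proof.* Keep the settled legs in groups whose sizes are distinct powers of two. A newly settled leg forms a group, and groups of equal size are merged. For each new group, build the envelope of the functions $t(g)+g$. Each leg takes part in $O(\log M)$ constructions.

Keep the unsettled states in a search tree. For each interval of a new envelope, relax the arc from its least function to the largest unsettled speed in the interval, if there is one. When a state is settled, repeat this step for the interval that contains it in each of the $O(\log M)$ groups. With a binary heap for the labels, the total cost is as stated.

Now let $g$ be settled and $x$ unsettled. In the group of $g$, take the interval containing $x$. Let $g'$ be its least function and $x'$ its largest unsettled speed. The arc from $g'$ to $x'$ has been relaxed, and
$$t(g')+g'(x')\le t(g')+g'(x)\le t(g)+g(x).\qquad∎$$

### 6.3 Outgoing blocks

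In an outgoing block, functions disappear as they are settled, and one removal may change the envelope at many speeds. We use monotonicity to turn the problem into a sweep.

A speed *arrives* when it is settled and exceeds all previously settled speeds of the block. Other settled speeds can be ignored. Indeed, for such a speed $x$ there is an earlier arrival $x'>x$, and
$$t(x')+g(x')\le t(x)+g(x)\quad\text{for all }g\in\mathcal G.\tag{6}$$
Let $\xi$ be the latest arrival, or $\min X$ before the first one.

A function is *alive* until it is settled. Write $g\prec_xg'$ if $g(x)<g'(x)$, or if the values are equal and $g$ has the smaller number. Add a dummy function $\top$, which comes last in every order $\prec_x$.

Let $L=\lceil\log_2M\rceil$. Draw samples $\mathcal G=H_0\supseteq H_1\supseteq\dots\supseteq H_{L-1}$, keeping each function at each step independently with probability $1/2$.

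At any time, each level $i\in\{0,\dots,L\}$ has one open *phase*. A phase has a *guard* function, a *range* in $X$, a *list* of functions and a *buffer* of speeds. Its *parent* is the open phase of level $i+1$. Level $L$ has a single phase, with guard $\top$, range $X$ and list $\mathcal G$.

To *open* a phase of level $i<L$, let $J'$ and $C'$ be the range and list of its parent. Let $H$ consist of $\top$ and the alive members of $H_i$.

- The guard $\gamma$ is the $\prec_\xi$-least member of $H$.
- The range $J$ is the longest interval of $J'$ that starts at $\xi$ and on which $\gamma$ is the least member of $H$.
- The list $C$ consists of the alive $g\in\mathcal G$ with $g\preceq_x\gamma$ for some $x\in J$.
- The buffer is empty.

**Algorithm 6.3 (maintenance of an outgoing block).**

1) [initialization] Open phases at levels $L-1,\dots,0$.

2) [closing] When a function is settled, find the highest level that has it as guard. When a speed arrives, update $\xi$ and find the highest level whose range does not contain it. If such a level exists, close its phase and all lower ones.

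3) [transfer] For each closed phase with a nonempty buffer, apply Proposition 6.1 to its buffer and its parent's list. Relax the minimizing arc into each alive function of that list.

4) [opening] Open new phases at the closed levels, from the highest to the lowest.

5) [insertion] If the event is the arrival of $x$, put $x$ in all open buffers. Relax the arcs from $x$ to the list of level $0$.

The guard of an open phase is alive or is $\top$. So, when a phase is opened, the guard of its parent belongs to $H$. It follows that $C\subseteq C'$, and that $C'$ contains every function of $\mathcal G$ that is least in $H$ somewhere on $J'$. A phase can therefore be opened by scanning $C'$, with $O((1+|C'|)\log M)$ operations. The list of level $0$ has at most one member.

**Proposition 6.4.** *For every outcome of the random choices, the following holds after each event. For each speed $x$ that has arrived, the arc from $x$ to the $\prec_x$-least alive function $g$, if there is one, is accounted for: the label of $g$ is at most $t(x)+g(x)$.*

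*Proof.* Let $i$ be the lowest level whose open buffer contains $x$. Then $x$ lies in the range of that phase. Its guard $\gamma$ is alive or is $\top$, so $g\preceq_x\gamma$. Since $g$ was alive when the phase was opened, $g$ belongs to its list.

If $i=0$, the arc from $x$ to $g$ was relaxed in step 5. Otherwise, the phase of level $i-1$ that received $x$ has been closed, and its parent was the current phase of level $i$. Step 3 then made the label of $g$ at most $t(x)+g(x)$. ∎

**Proposition 6.5.** *If the sequence of events does not depend on the random choices, Algorithm 6.3 uses $O(M\log^7N)$ expected operations.*

*Proof.* See Appendix A.3. ∎

### 6.4 Proof of Proposition 5.6

i) Take $h_1=h_2=\lceil k/2\rceil$, so that $N=O(N_{\lceil k/2\rceil})$ and $\log N=O(\log n)$. Building the anchors, legs, states and blocks takes $O(N\log N)$ operations. Run the search with the procedures of Sections 6.2 and 6.3.

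We prove by induction on the iterations that (5) holds, and that the sequence of settled nodes and values does not depend on the random choices.

Consider the lexicographically least pair
$$\big(t(x)+g(x),\ \text{number of }g\big)$$
over all arcs from a settled state $x$ to an unsettled outgoing leg $g$. Take a block that contains a minimizing arc. By (6), we may assume that its speed $x$ has arrived in that block. Its head $g$ is then the $\prec_x$-least alive function there. By Proposition 6.4, the label of $g$ is at most $t(x)+g(x)$.

Every finite label of an outgoing leg comes from an actual arc with settled tail. Hence the displayed minimum is exactly the least pair (label, number) among unsettled outgoing legs. Together with Proposition 6.2 and the explicit relaxations at terminals, this proves (5).

That least pair is determined by the nodes and values settled so far. So are the labels of all nodes other than outgoing legs, since they are produced deterministically. The next settled node and its value are thus independent of the random choices, which completes the induction.

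By (5) and Proposition 5.5, the parent pointers give an optimal path. Proposition 6.5 applies to every outgoing block. Summing over the blocks gives $O(N\log^8N)$ expected operations.

ii) Take $h_1=\lfloor k/2\rfloor-1$ and $h_2=\lceil k/2\rceil+1$, so that $N=O(n^{\lceil k/2\rceil}m)$. Use the smaller arc set of Proposition 5.5, and store the arcs $(v,x_\rho)\to\rho$ explicitly.

For each outgoing block and each terminal that occurs in it, build the envelope of the legs with that terminal. There are $O(N_{h_1})$ states whose speed comes from an incoming leg, and $O(m)$ terminals. For each such state and each terminal, these envelopes give the best connecting leg in $O(\log^2N)$ operations. Store this connection as one explicit arc. The number of these arcs is
$$O(mN_{h_1})=O(m^2n^{\lfloor k/2\rfloor-2})=O(N).$$
Only the incoming blocks remain implicit. By Proposition 6.2, the total cost is $O(N\log^5N)$.

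iii) See Appendix A.4. ∎

## 7 Conclusions

For fixed $k$ and regular bounds, including piecewise constant ones with a fixed number of pieces, the exponent of $k$-BASP drops from $k+1$ to $\lceil k/2\rceil+1$ in expectation. Under the even-SUM hypothesis, this is optimal for even $k\ge4$ and within $1/2$ of optimal for odd $k\geq 3$. Closing the gap for odd $k$, and removing the extra factor $n$ from the deterministic bound, remain open. The results are asymptotic, and we have not optimized the logarithmic factors.

## Appendix

### A.1 Proof of Proposition 5.1

Let $q=e_1\cdots e_{k-1}$ be consecutive arcs of $p$, and write $A=A_q$, $D=D_q$. For a point $z$ of $q$ we use two observations.

(a) If $y$ precedes $q$, or if $y\le z$ is a point of $q$ with $\mu(y)>A(y)$, then $\mu(y)+c(y,z)\ge A(z)$.

(b) If $y$ follows $q$, or if $y\ge z$ is a point of $q$ with $\mu(y)>D(y)$, then $\mu(y)+c(y,z)\ge D(z)$.

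By Proposition 3.4, some arc $e_i$ has a point with $\mu\le\min\{A,D\}$. By (4), its last point satisfies $\mu\le A$ and its first point satisfies $\mu\le D$.

Let $y^+$ be the first arc end of $q$ with $\mu\le A$, and let $y^-$ be the last one with $\mu\le D$. Then $y^+$ is no later than the last point of $e_i$, and $y^-$ is no earlier than the first point of $e_i$.

*Case 1: $y^+\le y^-$.* Let $z$ minimize $\mu$ among the arc ends from $y^+$ to $y^-$. It is an anchor. We have
$$\mu(z)\le\mu(y^+)\le A(y^+)\le A(z),$$
and likewise $\mu(z)\le D(z)$. In (3), arc ends before $y^+$ contribute at least $\mu(z)$ by (a). Those after $y^-$ do so by (b), and the remaining ones by the choice of $z$. Hence $w_p(z)=\mu(z)$.

*Case 2: $y^+>y^-$.* Then $y^-$ and $y^+$ are the first and last points of $e=e_i$. By (4), the prefix $e_1\cdots e_{i-1}$ is free, and $\mu>D$ throughout the suffix $e_{i+1}\cdots e_{k-1}$.

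Let $v$ be the tail of $e$. Replace the prefix by a free path with $i-1$ arcs that attains $U_{i-1}(v)$, and apply Proposition 3.4 to the resulting path. The point obtained is not on the new prefix, which is free. It is not on the suffix, where $D$ is unchanged. So it is a position $\lambda'$ of $e$ with
$$\mu_e(\lambda')\le U_{i-1}(v)+A_e(\lambda'),\qquad\mu_e(\lambda')\le D(i,\lambda').$$
Thus the anchor $\lambda_{e,i-1}$ exists and is at most $\lambda'$. Let $z$ be the corresponding point of $e_i$.

The original prefix is free, so its acceleration integral is at least $U_{i-1}(v)$. Hence $\mu(z)\le A(z)$. By (4), also $\mu(z)\le D(z)$. In (3), the ends of earlier arcs contribute at least $\mu(z)$ by (a), and those of later arcs by (b). The two ends of $e_i$ do so because $\mu_e$ satisfies (2). Hence $w_p(z)=\mu(z)$. ∎

### A.2 Proof of Proposition 5.4

A leg is described by $O(kd)$ real parameters. On its track, the function $\inf_y\{\mu^+(y)+c(y,z)\}$ is the minimum, over the intervals $I$ with constant bounds, of $\mu_I^++\inf_{y\in I}c(y,z)$.

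The reduced limits and the candidate profile are therefore minima of boundedly many piecewise affine functions, each with boundedly many pieces. Their breakpoints, the anchors, and the admissibility of the candidate are found with $O(1)$ rational operations and comparisons.

An affine portion of length $l>0$ with end values $w_1,w_2$ takes time
$$\frac{2l}{\sqrt{w_1}+\sqrt{w_2}},\tag{7}$$
which is $+\infty$ if both values vanish. This proves condition 1 of Definition 5.3.

It also shows that, for each of the finitely many shapes of a leg, the relation $g_\pi(x)=t$ is semialgebraic over $\mathbb Q$ in $x$, $t$ and the parameters. We use two standard facts [14].

- A fixed first-order formula over the reals is equivalent to a fixed Boolean combination of polynomial sign conditions, with rational coefficients if the formula has them.
- The fibres of a fixed semialgebraic set have a uniformly bounded number of connected components.

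The second fact gives condition 2. The tests in condition 3 are fixed first-order formulas, so the first fact decides them with $O(1)$ operations. ∎

### A.3 Proof of Proposition 6.5

Fix the sequence of events. It has length at most $M$.

*Number of phases.* We first count the phases of level $i$ that close while their parent stays open. At most $|H_i|$ of them see a member of $H_i$ settled during their life, counting the closing event.

Each of the others is closed by an arrival in $J'\setminus J$, and the alive part of $H_i$ is constant during its life. Imagine that $\xi$ advances through $X$ one element at a time. By the maximality of $J$, the $\prec_\xi$-least alive member of $H_i$ changes when $\xi$ leaves $J$.

Record this least member over the whole run, deleting adjacent repetitions. In an alternation of two functions, both are alive at every term except possibly the last. Their order changes at most $\sigma-1$ times as $\xi$ increases, so the alternation has length at most $\sigma+1$. By (DS), the record has length $O(|H_i|\log M)$.

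Every other closing at level $i$ accompanies one of the above kind at a higher level. The number of phases of level $i$ is therefore at most
$$1+\sum_{j=i}^{L-1}O(|H_j|\log M),$$
and its expectation is $O(M2^{-i}\log M)$.

*Size of the lists.* Take a set of alive functions that occurs in the run, a function $\gamma\in\mathcal G\cup\{\top\}$, and an interval $J$ of $X$. Let $Z$ be the set of alive $g$ with $g\prec_x\gamma$ for some $x\in J$. This defines $O(M^4)$ sets, none of which depends on the samples.

The list of a phase of level $i<L$, with its guard removed, is one of these sets, and it is disjoint from $H_i$. A fixed set with more than $8\cdot2^i\ln M$ elements misses $H_i$ with probability at most $M^{-8}$.

By a union bound, with probability $1-O(M^{-3})$, all lists at every level $i$ have size $O(2^i\log M)$. At level $L$ this bound is trivial.

*Total cost.* Consider the sum, over all phases below level $L$, of one plus the size of the parent's list. The outcomes in which all lists are small contribute at most
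$$\sum_{i<L}O(M2^{-i}\log M)\cdot O(2^{i+1}\log M)=O(M\log^3M)$$
to its expectation. In every outcome the sum is $O(M^2L)$, so the remaining outcomes contribute $O(1)$.

Each speed enters one buffer per level, so the buffers have total size $O(ML)$. We apply Proposition 6.1 with fresh random choices at each call. The transfers then cost $O(M\log^7M)$ in expectation. The openings cost $O(M\log^4M)$, and the relaxations cost $O(M\log^3M\log N)$. ∎

### A.4 Proof of Proposition 5.6 iii)

Let $\tau=2^{-b}/N$. Run the algorithm of part i) with one change: when $u$ is settled, let $t(u)$ be its label rounded up to a multiple of $\tau$. Labels are still compared exactly.

The labels of successively settled nodes are nondecreasing, and hence so are the values $t(u)$. Thus (6) and the induction of Section 6.4 still hold.

Rounding is monotone, and every $t(u)$ is a multiple of $\tau$. By (5), the run is therefore a valid execution of Dijkstra's algorithm on $\tilde{\mathbb G}$ with all lengths rounded up to multiples of $\tau$. Some shortest path has fewer than $N$ arcs, so the error is at most $N\tau=2^{-b}$.

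By Appendix A.2, anchors and state speeds are rationals with $O(B)$ bits. By (7), finite arc lengths are at most $2^{O(B)}$. Each $t(u)$ therefore has $O(B+b+\log N)$ bits.

Store each label, and each shift in Proposition 6.1, as a rational plus a single value $g_\pi(x)$. Every test of the algorithm is then one of finitely many semialgebraic predicates over $\mathbb Q$, evaluated at rationals of the above size. It can be decided exactly in time polynomial in that size. Rounding is done by binary search with such tests. ∎

### A.5 Proofs of Propositions 4.1 and 4.2

A *layered graph* has node sets $V_0,\dots,V_k$, with $k\ge2$. Its arcs of layer $i$ go from $V_{i-1}$ to $V_i$ and have integer weights $\omega_e$ with $|\omega_e|\le W$, where $W\ge1$ is an integer. Add a source $s$ with arcs to all of $V_0$, and a single destination $f$ with arcs from all of $V_k$. We call these arcs *outer*. For a path $p$ from $s$ to $f$, let $S(p)$ be the sum of its $k$ weights.

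**Proposition A.1.** *In polynomial time one can assign lengths and constant bounds to this graph, and compute a number $T_0$, so that the instance belongs to $k$-BASP and every path $p$ from $s$ to $f$ satisfies*
$$|T(p)-T_0-S(p)^2|\le\tfrac1{10}.$$
*All numbers are rationals with $O(\log(kW))$ bits, computed with $O(1)$ arithmetic operations per arc.*

*Proof.* Put $R=2kW$, $\delta=1/(60k^2R^3)$ and $\eta=\delta kR$. For an arc $e$ of layer $k$, put $\nu_e=1+\delta(kR-\omega_e)/2$, which lies in $[1,1+\eta]$. Set $\mu^-=0$ and $\alpha^-=-1$ everywhere, and choose the other data as follows.

| arc | $\ell(e)$ | $\mu_e^+$ | $\alpha_e^+$ |
|---|---|---|---|
| outer | $2$ | $1$ | $1$ |
| layer $1$ | $R^2+2R\omega_e$ | $1+\delta(R+\omega_e)$ | $1$ |
| layers $2,\dots,k-1$ | $R^2+2R\omega_e$ | $2$ | $\delta(R+\omega_e)/\ell(e)$ |
| layer $k$ | $\nu_e(10\delta^{-2}+2R\omega_e)$ | $\nu_e^2$ | $\delta^2/4$ |

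All limits lie in $[1,2]$. Since $|\omega_e|\le R/4$, the lengths in layers $1,\dots,k-1$ lie in $[R^2/2,3R^2/2]$, and $R^2/2\ge8$.

Every arc outside layers $2,\dots,k-1$ satisfies $\ell(e)\ge\mu_e^+/\alpha_e^++\mu_e^+$. It thus has a point where both $A_e$ and $D_e$ are at least $\mu_e^+$. Every path with at least $k-1$ arcs contains such an arc, so the instance belongs to $k$-BASP.

Fix a path $p$ from $s$ to $f$ and write $S=S(p)$, so that $|S|\le R/2$. Let $\omega$ and $\nu$ belong to its arc of layer $k$. Consider the following profile.

- It equals $1$ on the outer arcs.
- On layer $1$ it rises at the maximal rate to the limit, and stays there.
- On layers $2,\dots,k-1$ it rises at the maximal rate. It enters layer $k$ with value $x=1+\delta((k-1)R+S-\omega)\in[1,1+\eta]$.
- On layer $k$ it rises at the maximal rate to $\nu^2$, stays there, and brakes to $1$ over the final distance $\nu^2-1$.

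The last step is possible because the arc is long enough and
$$\nu^2-x=\delta(R-S+\zeta)>0,\qquad\text{where }\zeta=\delta(kR-\omega)^2/4\le\eta kR\le1.$$
The profile is feasible. Every portion follows a limit, accelerates maximally from a limit, or brakes maximally into a limit. So it dominates all feasible profiles and is optimal.

The outer arcs take total time $4$. On layers $1,\dots,k-1$ the profile lies in $[1,1+\eta]$. The time there differs from the length $(k-1)R^2+2R(S-\omega)$ by at most $\frac32\eta kR^2$.

Without the final braking, the time on layer $k$ would be
$$\frac{2(\nu-\sqrt x)}{\alpha^+}+\frac{\ell-(\nu^2-x)/\alpha^+}{\nu}=\frac\ell\nu+\frac{(\nu-\sqrt x)^2}{\alpha^+\nu}=10\delta^{-2}+2R\omega+\theta\,(R-S+\zeta)^2,$$
where $\theta=4/(\nu(\nu+\sqrt x)^2)\in[1-3\eta,1]$.

The last term exceeds $(R-S)^2$ by at most $\zeta(3R+1)$, and falls short of it by at most $3\eta(3R/2)^2$. Both quantities are at most $4\eta kR^2$. Braking adds between $0$ and $\nu^2-1\le3\eta$.

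Finally, $2RS+(R-S)^2=R^2+S^2$. With $T_0=4+kR^2+10\delta^{-2}$, we obtain
$$|T(p)-T_0-S^2|\le\tfrac{11}2\eta kR^2+3\eta\le6\eta kR^2=\tfrac1{10}.\qquad∎$$

Since $S(p)$ is an integer, a path of weight zero exists if and only if the optimum is at most $T_0+\frac12$. If one exists, every path within $\frac12$ of the optimum has weight zero.

*Proof of Proposition 4.1.* We follow the idea of [6]. Let $Z_0,\dots,Z_{k+1}\subseteq[-n^a,n^a]$ be the lists, with repetitions removed and $a$ a fixed integer. Choose $P$ uniformly among the first $10(k+2)(a+1)n$ primes larger than $n$, so that $P=O(n\log n)$. From each list, discard every element that shares its residue modulo $P$ with another element of that list.

A nonzero difference of two elements has at most $a+1$ prime factors larger than $n$. So at most $(k+2)(a+1)n$ primes destroy a given solution, and the solution survives with probability at least $9/10$.

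Let $V_0,\dots,V_k$ be copies of $\mathbb Z_P$, and build a layered graph as follows.

- In layer $i$, join $y$ to $y'$ if some remaining $z\in Z_i$ satisfies $z\equiv y'-y$. Give this arc weight $z$.
- Keep $y\in V_0$ only if some remaining $z\in Z_0$ satisfies $z\equiv y$. Add $z$ to the weights of the arcs leaving $y$.
- Keep $y\in V_k$ only if some remaining $z\in Z_{k+1}$ satisfies $z\equiv-y$. Add $z$ to the weights of the arcs entering $y$.

The weight of a path through all layers is a sum of one element from each list. Conversely, the partial sums of a surviving solution, modulo $P$, trace a path of weight zero.

The graph has $O(n\log n)$ nodes and is built in time $O(n^2\log n)$. Apply Proposition A.1, run the assumed algorithm, and accept only if it returns a path of weight zero. The error is one-sided, and a constant number of repetitions makes its probability smaller than $1/3$. ∎

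*Proof of Proposition 4.2.* Given integers $z_1,\dots,z_n$ and $t$ in binary, deciding whether exactly $k$ of the $z_j$ sum to $t$ is W[1]-hard with parameter $k$ [15].

Take $V_0=\{0\}$, and let $V_1,\dots,V_k$ be copies of $\{1,\dots,n\}$. In each layer, join $i$ to $j$ when $i<j$, with weight $z_j$. Subtract $t$ from the weights of layer $1$. Paths of weight zero correspond exactly to solutions. Proposition A.1, with threshold $T_0+\frac12$, is then a polynomial reduction that preserves $k$. ∎
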